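# Minimax exponents for estimating a rough correlation in bivariate Brownian semistationary processes with known decreasing kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Granelli and Veraart proved that a scaled realised covariation consistently estimates the integrated stochastic correlation of a bivariate moving average outside the semimartingale class. We determine which polynomial rates of convergence their assumptions allow. The kernels are known, decreasing, Lipschitz away from zero, and regularly varying at zero with indices $\delta_1,\delta_2\in(-\frac12,0)$. Their covariance functions have regularly varying second derivatives. The correlation is independent of the driving noise and Hölder continuous of order $\alpha<\frac12$. With $n$ equidistant observations, the worst-case error of the scaled realised covariation is of order $n^{-\alpha}$. We construct an estimator with error at most $n^{-\gamma_*+o(1)}$, where
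$$\gamma_*=\frac{1+\alpha-\min(\delta_1,\delta_2)}{3-2\min(\delta_1,\delta_2)}.$$
We then construct kernels and a correlation process satisfying all the assumptions for which, along a subsequence of sample sizes, no estimator has a larger exponent. The minimax exponents of the admissible kernels fill exactly the interval $[\gamma_*,\frac12]$.

## 1 Introduction

This article asks how accurately the integrated correlation $\theta=\int_0^1\rho_s\,ds$ of two moving averages
$$Y^{(j)}_t=\int_{-\infty}^t g_j(t-s)\,dW^{(j)}_s,\qquad d[W^{(1)},W^{(2)}]_s=\rho_s\,ds,$$
can be estimated from observations on $[0,1]$ with mesh $\Delta_n=1/n$.

For two Brownian motions the answer is classical. The realised covariation has error $O(n^{-1/2})$, however irregular $\rho$ is. Kernels that blow up at zero take the processes out of the semimartingale class. For a large family of decreasing kernels of this kind, Granelli and Veraart (2017, Theorem 3.6), cited below as [GV], showed that a scaled realised covariation is still consistent, provided that $\rho$ is Hölder continuous of some order $\alpha>0$. Their theorem gives no rate.

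We find the best polynomial rate that can be guaranteed under their assumptions when $\alpha<\frac12$. As in their scaled estimator, the kernels are taken to be known. As in their proof, the derivatives of the kernels are taken to be bounded away from the origin. There are three findings.

1. The scaled realised covariation has worst-case error of order $n^{-\alpha}$, for every admissible pair of kernels.
2. Another estimator always attains $n^{-\gamma_*+o(1)}$. Since $\gamma_*>\max(\alpha,\frac13)$, the realised covariation is never rate optimal.
3. The exponent $\gamma_*$ cannot be increased, even for kernels that are smooth on $(0,\infty)$ and asymptotic to pure powers at zero. Every value in $[\gamma_*,\frac12]$ is the minimax exponent of some admissible pair.

For instance, take the value $\delta_1=\delta_2=-\frac16$ used in turbulence modelling, and $\alpha=0.1$. The exponent then improves from $0.1$ to $0.38$, and the assumptions allow nothing better.

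The obstruction is aliasing. Outside the semimartingale class, the data weight $\rho$ unevenly within each sampling interval, so oscillations of $\rho$ at multiples of the sampling frequency can be mistaken for a change in its mean. How much of this effect can be removed depends on the smoothness of the kernels away from zero. The assumptions of [GV] ask for only one derivative there. We show that their condition on the covariance functions forces additional smoothness, of order $1-\min(\delta_1,\delta_2)$ in total, and this number determines $\gamma_*$.

Brownian semistationary processes were introduced by Barndorff-Nielsen and Schmiegel (2009). Central limit theorems with rate $\sqrt n$ are due to Barndorff-Nielsen et al. (2011) in one dimension, and to Granelli and Veraart (2019) and Passeggeri and Veraart (2019) in several. They require volatility with regularity above $\frac12$ and do not cover a rough correlation. Chen et al. (2026) point out a related centring problem in the estimation of leverage under rough volatility. Minimax bounds are known for other models and targets, see Munk and Schmidt-Hieber (2010) and Chong et al. (2022). We know of no earlier lower bound for the present problem.

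Our estimator combines subsampling, as in Zhang et al. (2005), with a lag window, as in Barndorff-Nielsen et al. (2008). The terms that the window cancels are analogous to those in the Euler–Maclaurin formula of Navot (1961). The regularity proof uses two standard tools for nonlocal operators, a maximum principle and a commutator estimate. The lower bound ends with Le Cam's two-point argument (Tsybakov, 2009, Chapter 2).

Section 2 describes the model and the assumptions. Section 3 states the results and Section 4 concludes. The proofs are in Section 5, and Appendix A collects standard facts.

## 2 The setting

Let $W^{(1)}$ and $\tilde W$ be independent Brownian measures on $\mathbb R$. Let $\rho,\sigma^{(1)},\sigma^{(2)}$ be càdlàg processes on $\mathbb R$ with $|\rho|\le1$. We assume that the $\sigma$-algebra $\mathscr H$ which they generate is independent of the Brownian measures, and that $\|\sigma^{(j)}\|_\infty:=\sup_{t\le1}|\sigma^{(j)}_t|$ is almost surely finite.

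**Definition 2.1.** Let $g_1,g_2\in L^2(\mathbb R)$ vanish on $(-\infty,0]$, and put $dW^{(2)}_s=\rho_s\,dW^{(1)}_s+\sqrt{1-\rho_s^2}\,d\tilde W_s$. The *bivariate Brownian semistationary process with stochastic correlation* is
$$X^{(j)}_t=\int_{-\infty}^t g_j(t-s)\sigma^{(j)}_s\,dW^{(j)}_s,\qquad j=1,2.$$
When $\sigma^{(1)}=\sigma^{(2)}=1$ we write $Y^{(j)}$ and speak of a *bivariate moving average*.

Given $\mathscr H$, these processes are jointly Gaussian.

### 2.1 Integrated correlation and minimax risk

An estimator $T_n$ is a measurable function of the observations at the times $i\Delta_n$, $0\le i\le n$. It may depend on the kernels. The estimator of [GV] is
$$\hat\theta_n^{RC}=\frac{\Delta_n}{c(\Delta_n)}\sum_{i=1}^n\Delta_i^nY^{(1)}\Delta_i^nY^{(2)},\qquad c(t)=\int\prod_{j=1}^2\big(g_j(x)-g_j(x-t)\big)\,dx,$$
where $\Delta^n_iY=Y_{i\Delta_n}-Y_{(i-1)\Delta_n}$.

Fix $\alpha\in[0,\frac12)$ throughout. Let $\mathcal C^\alpha$ be the set of càdlàg functions $\rho:\mathbb R\to[-1,1]$ with $|\rho_t-\rho_s|\le2|t-s|^\alpha$ for $s\neq t$. For $\alpha=0$ this inequality is no restriction. For the moving average $Y$, the minimax risk and the *minimax exponent* are
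$$\mathcal R_n=\inf_{T_n}\sup_{\rho\in\mathcal C^\alpha}\mathbb E_\rho|T_n-\theta|,\qquad \mathcal E(g_1,g_2)=\sup\{\gamma:\mathcal R_n=O(n^{-\gamma})\}.$$

### 2.2 Conditions on the kernels

For $t\ge0$ put $R_{ij}(t)=\int_0^\infty g_i(x)g_j(x+t)\,dx$.

**Assumption K.** Each $g_j$ is square integrable, non-increasing and differentiable on $(0,\infty)$, and $g_j'$ is bounded on $[t,\infty)$ for every $t>0$. Moreover, $g_j$ is regularly varying at zero with index $\delta_j\in(-\frac12,0)$.

**Assumption R.** For $i,j\in\{1,2\}$, the function $R_{ij}$ is twice continuously differentiable on $(0,1)$, and $R_{ij}''$ is regularly varying at zero with index $\delta_i+\delta_j-1$.

A pair satisfying both assumptions is called *admissible*.

**Remark 2.2.** The kernel hypotheses of [GV, Theorem 3.6] are their Assumptions 2.1, 2.2 and 3.2–3.4. Local boundedness of $g_j'$ is not listed there, but it is used in the proof of [GV, Proposition 5.13]. With it, their hypotheses imply admissibility.

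Indeed, they assume that $g_j$ is decreasing and that $\int_0^xg_j^2$ is regularly varying with index $2\delta_j+1\ne1$. By the monotone density theorem, $g_j$ is regularly varying with index $\delta_j$, and monotonicity forces $\delta_j<0$. Assumption R is part of their Assumption 3.3. The factor $L_2^{(i,j)}$ in that assumption has to be read as slowly varying up to sign, since it is negative even for decreasing Gamma kernels.

## 3 Results

Put $\delta_*=\min(\delta_1,\delta_2)$ and
$$\gamma(p)=\frac{p+\alpha}{2p+1},\qquad p_*=1-\delta_*,\qquad\gamma_*=\gamma(p_*).$$
The function $\gamma(p)$ increases to $\frac12$ as $p\to\infty$.

### 3.1 The range of the minimax exponent

**Theorem 3.1.** *Fix $\alpha\in[0,\frac12)$ and $\delta_1,\delta_2\in(-\frac12,0)$. As $(g_1,g_2)$ ranges over the admissible pairs with these indices, the set of values of $\mathcal E(g_1,g_2)$ is exactly*
$$\left[\frac{1+\alpha-\delta_*}{3-2\delta_*},\ \frac12\right].$$
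*Each value is taken by kernels that are smooth on $(0,\infty)$ and satisfy all the kernel hypotheses of [GV, Theorem 3.6].*

The exponent of the realised covariation lies strictly below this interval.

**Proposition 3.2.** *For every admissible pair there are $c,C>0$ such that, for large $n$,*
$$cn^{-\alpha}\le\sup_{\rho\in\mathcal C^\alpha}\mathbb E_\rho|\hat\theta_n^{RC}-\theta|\le Cn^{-\alpha}.$$

### 3.2 An upper bound

Fix a smooth non-increasing function $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Write
$$g_j^0(x)=\chi(4x)g_j(x),\qquad\beta_j=1+\delta_j\in(\tfrac12,1),\qquad\beta=\beta_1+\beta_2,\qquad \hat f(\xi)=\int f(x)e^{-\mathrm i\xi x}dx.$$
The next condition expresses, in Fourier terms, that the kernels have $p$ derivatives away from zero.

**Definition 3.3.** Let $p\ge1$. The kernels satisfy $(S_p)$ if there are polynomials $P_{j,\xi}$ of degree at most $p$ such that, for every $\varepsilon>0$,
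$$|\hat g_j^0(\xi+\eta)-P_{j,\xi}(\eta)|\le C_\varepsilon|\xi|^{\varepsilon-p}|\eta|^{p-\beta_j}$$
for $j=1,2$, all large $|\xi|$ and all $|\eta|\le|\xi|/2$.

**Theorem 3.4.** *Every admissible pair satisfies $(S_{p_*})$.*

We now define the estimator. For integers $K\ge1$ and $0\le k\le3K$, put $\tau=K\Delta_n$ and
$$V_k=\Delta_n\sum_{i=K}^{n-k}\Big(X^{(1)}_{(i+k)\Delta_n}-X^{(1)}_{(i+k)\Delta_n-\tau}\Big)\Big(X^{(2)}_{i\Delta_n}-X^{(2)}_{i\Delta_n-\tau}\Big).$$
Given a window $a\in C_c^\infty((2,3))$, let $b(x)=2a(x)-a(x-1)-a(x+1)$. We require
$$\int b(x)x^{\beta-1}dx=1,\qquad\int b^{(q)}(x)g_1(\tau x)\,dx=0\quad\text{for all integers }0\le q\le p.\tag{3.1}$$
Lemma 5.4 obtains such a window by solving a linear system of fixed size. With that window and $K=\lceil n^{(1-2\alpha)/(2p+1)}\rceil$, set
$$\hat\theta_n=\frac1{\kappa_nK}\sum_ka(k/K)V_k,\qquad\kappa_n=\frac1K\sum_kb(k/K)R_{21}(k\Delta_n).$$

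Let $r=\sigma^{(1)}\sigma^{(2)}\rho$ and $\Sigma=\|\sigma^{(1)}\|_\infty\|\sigma^{(2)}\|_\infty$. Let $[r]_\alpha$ be the $\alpha$-Hölder seminorm of $r$ on $[0,1]$.

**Theorem 3.5.** *Suppose that the kernels are admissible and satisfy $(S_p)$. For every $\varepsilon>0$ there is a deterministic constant $C_\varepsilon$ such that, for large $n$,*
$$\mathbb E\left[\Big|\hat\theta_n-\int_0^1r_t\,dt\Big|\ \middle|\ \mathscr H\right]\le C_\varepsilon\big(\Sigma+[r]_\alpha\big)\,n^{-\gamma(p)+\varepsilon}.$$

In particular, consider a moving average with admissible kernels and $\alpha$-Hölder correlation paths. Taking $p=p_*$ gives $n^\gamma(\hat\theta_n-\theta)\to0$ in probability for every $\gamma<\gamma_*$.

### 3.3 A matching lower bound

**Theorem 3.6.** *Let $p\ge1$, $\alpha\in[0,\frac12)$ and $\delta_1,\delta_2\in(-\frac12,0)$. There are kernels $g_1,g_2$, integers $n_1<n_2<\cdots$, and a process $\rho$ with paths in $\mathcal C^\alpha$, independent of the Brownian measures, with the following properties.*

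*(i) The kernels satisfy Assumption K and $(S_p)$. They are smooth on $(0,\infty)$, with $g_j(x)\sim x^{\delta_j}$ at zero and $g_j(x)=x^{\delta_j}e^{-x}$ for $x\ge\frac14$.*

*(ii) If $p\ge p_*$, they are admissible and satisfy all the kernel hypotheses of [GV, Theorem 3.6].*

*(iii) For every sequence of estimators $T_n$ based on the moving average $Y$, and every $\gamma>\gamma(p)$,*
$$\liminf_{l\to\infty}\mathbb P\big(|T_{n_l}-\theta|\ge n_l^{-\gamma}\big)\ge\tfrac12.$$

The model in (iii) does not change with the sample size, and the estimators may use the law of $\rho$. The case $1\le p<p_*$ shows that Assumption R cannot be omitted from Theorem 3.1.

## 4 Conclusion

For known admissible kernels and a correlation of Hölder order $\alpha<\frac12$, the law of large numbers of [GV] can be strengthened to convergence with any exponent below $\gamma_*$, by changing the estimator. No larger exponent follows from their assumptions. The indices $\delta_1,\delta_2$ determine the worst possible exponent, but they do not determine the exponent of a given model.

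Our results identify exponents and leave factors $n^{o(1)}$ undetermined. The lower bound holds along a sparse sequence of sample sizes. This rules out any better bound $O(n^{-\gamma})$, but leaves open how slow the rate can be at all sample sizes simultaneously. We have not treated unknown kernels, or a correlation that depends on the driving noise.

## 5 Proofs

### 5.1 Notation and preliminary remarks

We write $\Delta=\Delta_n$. The notation $A\lesssim B$ means that, for every $\varepsilon>0$, we have $A\le C_\varepsilon n^\varepsilon B$ for large $n$. The facts on regular variation in Appendix A.1 are used without further mention.

Let $\nu_j=-g_j'\ge0$, so that $g_j(x)=\int_x^\infty\nu_j$. Fubini's theorem gives
$$\psi_j(\xi):=\mathrm i\xi\hat g_j(\xi)=\int_0^\infty(1-e^{-\mathrm i\xi y})\nu_j(y)\,dy,\qquad\int_0^\infty\min(y,\ell)\,\nu_j(y)\,dy=\int_0^\ell g_j.\tag{5.1}$$
The truncated kernels also satisfy Assumption K, and we define $\nu_j^0,\psi_j^0$ in the same way. From (5.1),
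$$|\hat g_j^0(\xi)|\le\int_0^{2/|\xi|}g_j^0\le C_\varepsilon(1+|\xi|)^{\varepsilon-\beta_j}.\tag{5.2}$$
Since $1-\cos y\ge1$ on $[\pi/2,\pi]$, we also have
$$|\psi_j(\xi)|\ge\operatorname{Re}\psi_j(\xi)\ge g_j\Big(\frac\pi{2|\xi|}\Big)-g_j\Big(\frac\pi{|\xi|}\Big).\tag{5.3}$$
For large $|\xi|$, the right side is at least $c_\varepsilon|\xi|^{-\delta_j-\varepsilon}$.

For a kernel $f$ with compact support or exponential decay, and $|\eta|\le\pi n$, define the Zak transform
$$Z[f](u,\eta)=\Delta\sum_{k\in\mathbb Z}f((u+k)\Delta)e^{-\mathrm i\eta(u+k)\Delta}=\sum_{m\in\mathbb Z}\hat f(\eta+2\pi nm)e^{2\pi\mathrm imu}.\tag{5.4}$$
The second expression is its Fourier series in $L^2((0,1),du)$. For real $f_1,f_2$ and $k\in\mathbb Z$, Parseval's identity gives
$$\Delta\sum_{i\in\mathbb Z}f_1((u+i+k)\Delta)f_2((u+i)\Delta)=\frac1{2\pi}\int_{-\pi n}^{\pi n}e^{\mathrm ik\Delta\eta}Z[f_1](u,\eta)\overline{Z[f_2](u,\eta)}\,d\eta.\tag{5.5}$$

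### 5.2 Proof of Theorem 3.4

Convolution with $g_i$ gains $1+\delta_i$ derivatives. Two derivatives of $R_{ij}$ should therefore correspond to $1-\delta_i$ derivatives of $g_j$. The following lemma makes this precise.

**Lemma 5.1.** *Let $0<\ell\le t\le\frac18$. Let $\zeta$ be a smooth complex function supported in $[t,4t]$, with $|\zeta|\le A$ and $|\zeta'|\le A/\ell$. For an admissible pair and $i,j\in\{1,2\}$,*
$$|\psi_i(\xi)|\,|\widehat{\zeta\nu_j}(\xi)|\le C_\varepsilon A\,t^{\delta_j-\varepsilon}\ell^{\delta_i-\varepsilon}.$$

*Proof.* For $\varphi\in C_c^\infty((0,1))$, the function
$$(g_i*\varphi')(s)=\int_0^\infty\nu_i(y)\big(\varphi(s)-\varphi(s-y)\big)\,dy$$
is smooth, bounded, and zero near the origin. Fubini's theorem and integration by parts give
$$\int R_{ij}''\varphi=\int g_j\,(g_i*\varphi'')=\int_0^\infty\nu_j(s)\int_0^\infty\nu_i(y)\big(\varphi(s)-\varphi(s-y)\big)\,dy\,ds.$$
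Taking $\varphi(s)=\zeta(s)e^{-\mathrm i\xi s}$, we obtain
$$\overline{\psi_i(\xi)}\,\widehat{\zeta\nu_j}(\xi)=\int R_{ij}''\varphi-\iint e^{-\mathrm i\xi(s-y)}\big(\zeta(s)-\zeta(s-y)\big)\nu_i(y)\nu_j(s)\,dy\,ds.$$
By Assumption R, the first term has modulus at most $C_\varepsilon At^{\delta_i+\delta_j-2\varepsilon}$.

The difference $\zeta(s)-\zeta(s-y)$ vanishes for $s<t$ and is bounded by $2A\min(1,y/\ell)$. By (5.1), the second term therefore has modulus at most $2Ag_j(t)\ell^{-1}\int_0^\ell g_i$. Since $\ell\le t$, both bounds have the required form. ∎

*Proof of Theorem 3.4.* Choose $i$ with $\delta_i=\delta_*$, and put $d=p_*-\beta_j=-\delta_*-\delta_j\in(0,1)$. By (5.1),
$$\psi_j^0(\xi+\eta)-\psi_j^0(\xi)=\int e^{-\mathrm i\xi x}(1-e^{-\mathrm i\eta x})\big[\chi(4x)\nu_j(x)-4\chi'(4x)g_j(x)\big]\,dx.$$
The function $\chi'(4x)g_j(x)$ is Lipschitz with compact support. Its Fourier transform and the derivative of that transform are $O(1/|\xi|)$. So it contributes at most $C\min(1,|\eta|)/|\xi|$.

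For the other term, write
$$\chi(4x)=\sum_t\big[\chi(x/(2t))-\chi(x/t)\big],\qquad x>0,$$
where $t$ runs over $\frac18,\frac1{16},\dots$. Multiply each summand by $1-e^{-\mathrm i\eta x}$ and apply Lemma 5.1 with $A=C\min(1,|\eta|t)$ and $\ell=\min(t,1/|\eta|)$. For small $\varepsilon$, the resulting bounds add up to at most
$$C_\varepsilon\sum_{t\le1/|\eta|}|\eta|\,t^{1-d-2\varepsilon}+C_\varepsilon\sum_{t>1/|\eta|}t^{\delta_j-\varepsilon}|\eta|^{\varepsilon-\delta_*}\le C_\varepsilon|\eta|^{d+2\varepsilon}.$$
Using (5.3) and $|\eta|\le|\xi|/2$, we find
$$|\psi_j^0(\xi+\eta)-\psi_j^0(\xi)|\le C_\varepsilon|\xi|^{\delta_*+3\varepsilon}|\eta|^d.$$
Since $\hat g_j^0(\xi)=\psi_j^0(\xi)/(\mathrm i\xi)$, this and (5.2) yield
$$|\hat g_j^0(\xi+\eta)-\hat g_j^0(\xi)|\le C_\varepsilon|\xi|^{3\varepsilon-p_*}|\eta|^d+C_\varepsilon|\xi|^{\varepsilon-\beta_j}|\eta/\xi|.$$
Finally, $|\eta/\xi|\le|\eta/\xi|^d$. Hence $(S_{p_*})$ holds with the constant polynomials $P_{j,\xi}=\hat g_j^0(\xi)$. ∎

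### 5.3 Proof of Theorem 3.5

#### 5.3.1 Reduction to a periodic weight

We first need a pointwise bound on the derivatives of the kernels.

**Lemma 5.2.** *For an admissible pair, $\nu_j(t)\le C_\varepsilon t^{\delta_j-1-\varepsilon}$ on $(0,1]$.*

*Proof.* Drop the index $j$ and write $R=R_{jj}$. For $0<h\le\frac14$, put $f(t)=(g(t)-g(t+h))/h\ge0$. Then
$$\frac{R(t)-R(t+h)}h=\int_0^\infty\nu(y)\int_t^{t+y}f(x)\,dx\,dy.$$
Away from zero, $f$ is bounded and Lipschitz. We may therefore differentiate under the integral:
$$\int_0^\infty\nu(y)\big(f(t)-f(t+y)\big)\,dy=\frac{R'(t+h)-R'(t)}h,\qquad0<t\le\tfrac12.\tag{5.6}$$

Let $f^*(t)=\max_{[t,\infty)}f$, and fix $t_0\le\frac14$ with $g(t_0)>0$. Suppose that $t\le t_0$ and $f^*(t)>f^*(2t)$. The maximum is then attained at some $s\in[t,2t)$. In (5.6) at the point $s$, the difference $f(s)-f(s+y)$ is non-negative for all $y$, and it is at least $f^*(t)-f^*(2t)$ for $y\ge t$. Hence
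$$g(t)\big(f^*(t)-f^*(2t)\big)\le\sup_{[t,3/4]}|R''|.$$
It follows that $f^*(t)-f^*(2t)\le C_\varepsilon t^{\delta-1-\varepsilon}$ for all $t\le t_0$, uniformly in $h$. Also $f^*(t_0)\le\sup_{[t_0,\infty)}\nu<\infty$. Sum over dyadic scales and let $h\to0$. ∎

Put $\phi_j(x)=g_j(x)-g_j(x-\tau)$, and define $\phi_j^0$ likewise from $g^0_j$. Let
$$H_k(x)=\phi_1(x+k\Delta)\phi_2(x),\qquad H^0_k(x)=\phi^0_1(x+k\Delta)\phi^0_2(x),$$
and define the $1$-periodic weight
$$F_k(u)=\Delta\sum_{i\in\mathbb Z}H_k^0((u+i)\Delta).$$

**Lemma 5.3.** *For an admissible pair, uniformly in $1\le K\le\sqrt n$ and $0\le k\le3K$, we have $\|H_k-H_k^0\|_{L^1}\lesssim\tau^{\beta-1/2}$ and*
$$\mathbb E\left[\Big|V_k-\int_0^1F_k(-nt)\,r_t\,dt\Big|\ \middle|\ \mathscr H\right]\lesssim\Sigma\,\tau^{\beta-1/2}.$$

*Proof. Truncation.* By monotonicity, $(g_j(x)-g_j(x+\tau))^2\le g_j(x)^2-g_j(x+\tau)^2$ for $x>0$. Thus
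$$\|\phi_j\|_2^2\le2\int_0^\tau g_j^2\lesssim\tau^{2\beta_j-1},\tag{5.7}$$
and the same holds for $\phi_j^0$. The function $g_j-g_j^0$ has a derivative in $L^2(\mathbb R)$, so $\|\phi_j-\phi_j^0\|_2\le C\tau\le C\tau^{\beta_j}$. The first claim follows from the Cauchy–Schwarz inequality.

*Variance.* Let $\Gamma_j$ be the conditional covariance matrix of the increments of $X^{(j)}$ that occur in $V_k$. For $0<x\le\Delta$, telescoping gives
$$\sum_{i\ge0}|\phi_1(x+i\Delta)|=2\sum_{i=0}^{K-1}g_1(x+i\Delta)\le2g_1(x)+\frac2\Delta\int_0^\tau g_1.$$
By Young's inequality for discrete convolutions,
$$\|\Gamma_1\|_{op}\le\|\sigma^{(1)}\|_\infty^2\int_0^\Delta\Big(\sum_i|\phi_1(x+i\Delta)|\Big)^2dx\lesssim\|\sigma^{(1)}\|_\infty^2K\tau^{2\beta_1-1}.$$
By (5.7), $\operatorname{tr}\Gamma_2\lesssim\|\sigma^{(2)}\|_\infty^2\,n\tau^{2\beta_2-1}$. Lemma A.1 now gives $\operatorname{Var}(V_k\mid\mathscr H)\lesssim\Sigma^2\tau^{2\beta-1}$.

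*Mean.* We have
$$\mathbb E[V_k\mid\mathscr H]=\Delta\sum_{i=K}^{n-k}\int H_k(x)\,r_{i\Delta-x}\,dx.$$
By the first claim we may replace $H_k$ by $H_k^0$. If, for each $x$, we then sum over $\{i:0\le i\Delta-x\le1\}$ instead, we get exactly $\int_0^1F_k(-nt)r_t\,dt$.

The two index sets differ in at most $6K+2nx$ points. The resulting error is at most
$$\Sigma\int(6\tau+2x)|H_k^0(x)|\,dx.$$
The integral over $x\le2\tau$ is $\lesssim\tau^\beta$ by (5.7). For $x>2\tau$, Lemma 5.2 gives $|\phi_j^0(x)|\lesssim\tau x^{\delta_j-1}$. The rest of the integral is therefore $\lesssim\tau^2\int_{2\tau}^\infty x^{\beta-3}dx\le C\tau^\beta$. ∎

#### 5.3.2 Choice of the window

From now on $K=\lceil n^{(1-2\alpha)/(2p+1)}\rceil$, so that $K\to\infty$ and $\tau\to0$.

**Lemma 5.4.** *For large $n$ there are windows $a=a_n$ satisfying (3.1) which converge in a fixed finite-dimensional subspace of $C_c^\infty((2,3))$. For these windows, $\tau^{\beta-1}\lesssim|\kappa_n|$.*

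*Proof.* Consider the functionals $a\mapsto\int b(x)x^z\,dx$, where $z$ is $\beta-1$ or one of $\delta_1,\delta_1-1,\dots,\delta_1-\lfloor p\rfloor$. We claim that they are linearly independent.

A linear relation would give a combination of these powers whose second difference vanishes on $(2,3)$. By analyticity, it would vanish on $(1,\infty)$. But the second difference of $x^z$ is asymptotic to $z(z-1)x^{z-2}$ at infinity, and the exponents are distinct and different from $0$ and $1$. This proves the claim.

Choose a subspace on which these functionals form a basis of the dual space. By regular variation, the functional
$$a\mapsto\frac1{g_1(\tau)}\int b^{(q)}(x)g_1(\tau x)\,dx$$
converges to a non-zero multiple of $a\mapsto\int b(x)x^{\delta_1-q}dx$. For large $n$, the system (3.1) therefore has a unique solution in the subspace, and these solutions converge.

Finally,
$$\kappa_n=-\frac{\tau^2}K\sum_ka(k/K)\int_{-1}^1(1-|y|)\,R_{21}''\big(\tau(k/K+y)\big)\,dy.$$
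By Assumption R and the first condition in (3.1), the ratio $\kappa_n/(\tau^2R_{21}''(\tau))$ tends to $1/((\beta-1)(\beta-2))\neq0$. Since $R''_{21}$ has index $\beta-3$, the last assertion follows. ∎

#### 5.3.3 The aliasing error

**Proposition 5.5.** *Let $F=K^{-1}\sum_ka(k/K)F_k$ and $\bar F=\int_0^1F$. Under the assumptions of Theorem 3.5,*
$$\|F-\bar F\|_{L^1(0,1)}\lesssim\tau^{\beta-1}K^{-p}.$$

*Proof.* It suffices to prove the bound with some constant in place of $\bar F$. Write $Z_j=Z[g_j^0]$. By (5.5),
$$F(u)=\frac1{2\pi}\int_{-\pi n}^{\pi n}B(\eta)Z_1(u,\eta)\overline{Z_2(u,\eta)}\,d\eta,\qquad B(\eta)=\frac{|1-e^{\mathrm i\tau\eta}|^2}K\sum_ka(k/K)e^{\mathrm ik\Delta\eta}.$$
Let $\tilde B(\eta)=\hat b(-\tau\eta)=|1-e^{\mathrm i\tau\eta}|^2\hat a(-\tau\eta)$. For every $N$ and $|\eta|\le\pi n$, Poisson summation gives
$$|B(\eta)-\tilde B(\eta)|\le C_NK^{-N}\min(1,\tau|\eta|)^2,\qquad|B(\eta)|\le C_N(1+\tau|\eta|)^{-N}.\tag{5.8}$$

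Apply $(S_p)$ at $\xi=2\pi nm$ to the terms with $m\ne0$ in (5.4). This gives
$$Z_j(u,\eta)=\hat g_j^0(\eta)+\Pi_j(u,\eta)+E_j(u,\eta),\qquad\Pi_j(u,\eta)=\sum_{m\ne0}P_{j,2\pi nm}(\eta)e^{2\pi\mathrm imu}.$$
Since $p$ and $\beta_j$ exceed $\frac12$, Parseval's identity and (5.2) show that, for $|\eta|\le\pi n$,
$$\|E_j(\cdot,\eta)\|_{L^2(0,1)}\lesssim n^{-p}|\eta|^{p-\beta_j},\qquad\|\Pi_j(\cdot,\eta)\|_{L^2(0,1)}\lesssim n^{-\beta_j}.$$
In particular, each of the three terms of $Z_j$ has norm $\lesssim|\eta|^{-\beta_j}$ in this range. Since $\Pi_j$ is a polynomial in $\eta$ of degree at most $p$, its norm for $|\eta|>\pi n$ is $\lesssim n^{-\beta_j}(|\eta|/n)^p$.

By the Cauchy–Schwarz inequality, the terms containing $E_1$ or $E_2$ contribute to $F$ a function with $L^1$ norm
$$\lesssim n^{-p}\int(1+\tau|\eta|)^{-N}|\eta|^{p-\beta}d\eta\le C\tau^{\beta-1}K^{-p}.$$
In the other terms, replace $B$ by $\tilde B$ and extend the integral to $\mathbb R$. By (5.8) and the rapid decay of $\hat b$, this costs $\lesssim\tau^{\beta-1}K^{-N}$ for any $N$. What remains is
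$$\frac1{2\pi}\int_{\mathbb R}\tilde B\,(\hat g_1^0+\Pi_1)\overline{(\hat g_2^0+\Pi_2)}\,d\eta.\tag{5.9}$$

By Fourier inversion, the integrals of $\tilde B\eta^q\hat g_1^0$, of $\tilde B\eta^q\overline{\hat g_2^0}$ and of $\tilde B\eta^q$ are multiples of
$$\int b^{(q)}(x)g_1^0(\tau x)\,dx,\qquad\int b^{(q)}(x)g_2^0(-\tau x)\,dx,\qquad b^{(q)}(0),$$
respectively. The first vanishes for $q\le p$ and large $n$, by (3.1). The other two vanish for every $q$, because $b$ is supported in $(1,4)$. So all terms containing $\Pi_1$ or $\Pi_2$ drop out of (5.9), and (5.9) does not depend on $u$. ∎

*Proof of Theorem 3.5.* We have $\kappa_n=K^{-1}\sum_ka(k/K)\int H_k$, and $\bar F$ is the same expression with $H_k^0$. Lemma 5.3 therefore gives $|\bar F-\kappa_n|\lesssim\tau^{\beta-1/2}$.

The function $F(-nt)-\bar F$ has mean zero on each sampling interval. Hence
$$\Big|\int_0^1\big(F(-nt)-\bar F\big)r_t\,dt\Big|\le[r]_\alpha n^{-\alpha}\|F-\bar F\|_{L^1(0,1)}.\tag{5.10}$$
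By Lemmas 5.3 and 5.4 and Proposition 5.5, the conditional risk is
$$\lesssim\Sigma\sqrt{K/n}+[r]_\alpha n^{-\alpha}K^{-p}.$$
With our choice of $K$, both $\sqrt{K/n}$ and $n^{-\alpha}K^{-p}$ are of order $n^{-\gamma(p)}$. ∎

### 5.4 Proof of Proposition 3.2

Take $K=1$ and $k=0$, so that $\hat\theta_n^{RC}=V_0/c(\Delta)$. Both $\phi_j(\Delta x)/g_j(\Delta)$ and $\phi^0_j(\Delta x)/g_j(\Delta)$ converge in $L^2(dx)$ to
$$\varphi_j(x)=x^{\delta_j}1_{\{x>0\}}-(x-1)^{\delta_j}1_{\{x>1\}}.$$
On bounded intervals this follows from Potter's bounds. By the telescoping used for (5.7), the squared norm on $(A,\infty)$ is at most $g_j((A-1)\Delta)^2/g_j(\Delta)^2$. This tends to $(A-1)^{2\delta_j}$, which is small for large $A$.

Since $\varphi_1\varphi_2>0$ almost everywhere on $(0,\infty)$, we get $\Delta^{\beta-1}\lesssim c(\Delta)$. Moreover, $F_0/c(\Delta)$ converges in $L^1(0,1)$ to
$$\Lambda(u)=\frac{\sum_{i\ge0}\varphi_1(u+i)\varphi_2(u+i)}{\int\varphi_1\varphi_2}.$$
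By Lemma 5.3, $\hat\theta^{RC}_n-\theta$ equals
$$\frac1{c(\Delta)}\int_0^1\Big(F_0(-nt)-\int_0^1F_0\Big)\rho_t\,dt$$
up to an error $\lesssim n^{-1/2}$ in $L^1(\mathbb P)$. The upper bound follows as in (5.10).

The function $\Lambda$ is not constant, since $\Lambda(u)\ge cu^{\delta_1+\delta_2}$. So there is a smooth $1$-periodic $h$ with $\int_0^1h=0$, $|h'|\le1$ and $\int_0^1h\Lambda\ne0$. The choice $\rho_t=n^{-\alpha}h(-nt)$ lies in $\mathcal C^\alpha$ and gives the lower bound. ∎

### 5.5 Proof of Theorem 3.6

We modulate Gamma kernels slightly, at a multiple of the sampling frequency. On the sampling grid, this modulation acts like a periodic volatility. It can then hide the mean of a suitable periodic correlation.

#### 5.5.1 Construction of the kernels

Let $G_j(x)=x^{\delta_j}e^{-x}1_{\{x>0\}}$. Given $n_l$, define
$$M_l=\lceil n_l^{1/l}\rceil,\qquad\tau_l=n_l^{-2\gamma(p)},\qquad\lambda_l=2\pi M_ln_l,\qquad\mu_l=M_l^{-1}(\lambda_l\tau_l)^{-p}.$$
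Then $n_l\tau_l\ge1$ and
$$n_l^{-\alpha}\mu_l=(2\pi)^{-p}M_l^{-p-1}\sqrt{\tau_l}.\tag{5.11}$$
Put
$$e_{j,l}(x)=\mu_l\,G_j(x)\,\chi(x/\tau_l)\big(1-\chi(8n_lx)\big)\cos(\lambda_lx),\qquad g_j=G_j+\sum_{l\ge1}e_{j,l}.$$

We choose the $n_l$ recursively, so large that
$$2\tau_1<\tfrac14,\qquad2\tau_l<\frac1{8n_{l-1}}\quad(l\ge2),\qquad M_l\ge2^lM_0,$$
where $M_0$ is a large constant. Two more lower bounds on $n_l$ are imposed at (5.13) and (5.16). They depend only on $l$ and $n_1,\dots,n_{l-1}$.

The functions $e_{j,l}$ are supported in the disjoint intervals $[1/(8n_l),2\tau_l]$. There they satisfy
$$|e_{j,l}^{(q)}(x)|\le C_q\,\mu_l\lambda_l^q\,x^{\delta_j},\qquad q\ge0,\tag{5.12}$$
with $C_q$ independent of $l$ and of the choice of the sequence.

*Proof of (i).* We have $|e_{j,l}|\le M_l^{-1}G_j$. Since $p\ge1$, (5.12) also gives $|e_{j,l}'(x)|\le CM_l^{-1}x^{\delta_j-1}$. For large $M_0$, the ratios $g_j/G_j$ and $g_j'/G_j'$ therefore lie in $[\frac12,2]$, and they tend to one at zero. In particular, $g_j$ is strictly decreasing and $\nu_j(x)\le Cx^{\delta_j-1}$. This proves (i), except for $(S_p)$.

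For $(S_p)$ we use Taylor polynomials of degree $m=\lfloor p-\beta_j\rfloor$. Note that $g_j^0=\chi(4\,\cdot)G_j+\sum_le_{j,l}$. The Fourier transform of the first term is $\Gamma(\beta_j)(1+\mathrm i\xi)^{-\beta_j}$ plus a Schwartz function. Its Taylor remainder is at most
$$C|\xi|^{-\beta_j}|\eta/\xi|^{m+1}\le C|\xi|^{-p}|\eta|^{p-\beta_j}.$$
For the other terms, (5.12) and integration by parts give
$$|\hat e_{j,l}^{(q)}(\xi)|\le C_q\,\mu_l\tau_l^{\beta_j+q}\min\big(1,(\lambda_l/|\xi|)^{\lceil p\rceil}\big)\le C_qM_l^{-1}\tau_l^{\beta_j+q-p}|\xi|^{-p}.$$
Use this with $q=m$ and $q=m+1$. The Taylor remainder of $\hat e_{j,l}$ is then at most
$$CM_l^{-1}|\xi|^{-p}\tau_l^{\beta_j-p}\min\big((\tau_l|\eta|)^m,(\tau_l|\eta|)^{m+1}\big)\le CM_l^{-1}|\xi|^{-p}|\eta|^{p-\beta_j}.$$
Summing over $l$ proves $(S_p)$. ∎

*Proof of (ii).* For $t>0$,
$$R_{ij}''(t)=\int_0^\infty g_i(x)G_j''(x+t)\,dx+\sum_lJ_l(t),\qquad J_l(t)=\int_0^\infty\nu_i(y)\big(e_{j,l}'(t+y)-e_{j,l}'(t)\big)\,dy.$$
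The first term is positive, and on $(0,1]$ it is at least $ct^{\delta_i+\delta_j-1}$, with $c$ independent of the sequence $(n_l)$. By dominated convergence it is asymptotic to $c_{ij}t^{\delta_i+\delta_j-1}$ at zero, where
$$c_{ij}=\delta_j(\delta_j-1)\int_0^\infty x^{\delta_i}(1+x)^{\delta_j-2}dx>0.$$

The term $J_l(t)$ vanishes for $t>2\tau_l$. For $t\le2\tau_l$, (5.12) gives
$$|J_l(t)|\le C\mu_l\lambda_lt^{\delta_j}\int_0^\infty\min(1,\lambda_ly)\,y^{\delta_i-1}dy\le C\mu_l(\lambda_lt)^{1-\delta_i}\,t^{\delta_i+\delta_j-1}.$$
Because $p\ge p_*\ge1-\delta_i$, the factor $\mu_l(\lambda_lt)^{1-\delta_i}$ is at most $CM_l^{-1}$. For fixed $l$, it also tends to zero with $t$. Hence $R_{ij}''>0$ when $M_0$ is large, and dominated convergence gives
$$R_{ij}''(t)\sim c_{ij}t^{\delta_i+\delta_j-1}.$$
This proves Assumption R.

Integrating twice shows that $R_{ij}(0)-R_{ij}(t)$ is asymptotic to a positive multiple of $t^{1+\delta_i+\delta_j}$. Consequently $c(t)=2R_{12}(0)-R_{12}(t)-R_{21}(t)$ is asymptotic to a positive multiple of $t^{1+\delta_1+\delta_2}$. By dominated convergence, $\int_0^tg_j^2$ and $\int_0^1(g_j(s+t)-g_j(s))^2ds$ are asymptotic to positive multiples of $t^{1+2\delta_j}$.

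Thus every slowly varying factor in [GV, Assumptions 2.2, 3.3 and 3.4] is continuous and has a finite non-zero limit at zero. All the ratio conditions in those assumptions follow. Their Assumptions 2.1 and 3.2 are immediate from (i). ∎

#### 5.5.2 Construction of the correlation

Fix $w\in C_c^\infty((\frac14,\frac34))$ with $\int w=1$. Define
$$h_l(u)=\frac{w(u)\cos(2\pi M_lu)}{(1+\mu_l\cos(2\pi M_lu))^2},\qquad0\le u\le1,$$
and extend $h_l$ periodically. Let $\epsilon_1,\epsilon_2,\dots$ be independent fair signs, independent of the Brownian measures. Put
$$\rho^{(l)}_t=M_l^{-2}n_l^{-\alpha}h_l(-n_lt),\qquad\rho=\sum_l\epsilon_l\rho^{(l)}.$$
Since $|h_l|\le C$ and $|h_l'|\le CM_l$, the supremum norm and the $\alpha$-Hölder seminorm of $\rho^{(l)}$ are at most $C/M_l$. For large $M_0$, every path of $\rho$ therefore lies in $\mathcal C^\alpha$ and is bounded by $\frac12$.

Expanding the denominator and integrating by parts, we find for every $N$ that
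$$\int_0^1h_l=-\mu_l+O(\mu_l^2)+O_N(M_l^{-N}).$$
As $n_l\le M_l^l$, we have $\mu_l\ge cM_l^{-1-p(l+1)}$. We may thus take $n_l$ so large that
$$\Big|\int_0^1h_l\Big|\ge\mu_l/2.\tag{5.13}$$
By (5.11),
$$s_l:=\Big|\int_0^1\rho_t^{(l)}dt\Big|\ge cM_l^{-p-3}n_l^{-\gamma(p)}=n_l^{-\gamma(p)-o(1)}.\tag{5.14}$$

#### 5.5.3 The cross-spectrum

Fix $l$ and drop it from $n,M,\tau,\lambda,\mu,h$. By (5.5), the cross-covariances of the observations under the correlation $\rho^{(l)}$ are
$$C^{(l)}_{ik}=\frac1{2\pi}\int_{-\pi n}^{\pi n}e^{\mathrm i(i-k)\Delta\eta}S(\eta)\,d\eta,\qquad S(\eta)=M^{-2}n^{-\alpha}\int_0^1h\,Z[g_1]\overline{Z[g_2]}\,du.$$

**Lemma 5.6.** *There is a constant $C_l$, independent of $n_l,n_{l+1},\dots$, such that*
$$\int_{-\pi n}^{\pi n}|S(\eta)|^2(1+|\eta|)^{2\beta}d\eta\le C_lM^{-4}.$$

*Proof.* In this proof, constants may depend on $l$ and $n_1,\dots,n_{l-1}$. Put
$$f_j=G_j+\sum_{l'<l}e_{j,l'},\qquad\tilde f_j(x)=f_j(x)\big(1-\chi(x/\tau)\big).$$
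The $q$-th derivatives of both functions are bounded by $C_qx^{\delta_j-q}e^{-x/2}$.

Only $u\in[\frac14,\frac34]$ contributes to $S$. At the points $x=(u+k)\Delta$ with $k\ge0$, all later perturbations vanish, $\chi(8nx)=0$, and $\cos(\lambda x)=\cos(2\pi Mu)$. Therefore
$$Z[g_j]=\big(1+\mu\cos(2\pi Mu)\big)Z[f_j]-\mu\cos(2\pi Mu)\,Z[\tilde f_j].\tag{5.15}$$

For these $u$, for $|\eta|\le\pi n$ and for every $q\ge0$, we claim that
$$|\partial_u^qZ[f_j]|\le C_q(1+|\eta|)^{-\beta_j},\qquad|Z[\tilde f_j]|\le C(1+|\eta|)^{-\beta_j}\min\Big(1,\frac1{\tau|\eta|}\Big).$$
For $|\eta|\le1$, bound the sum in (5.4) absolutely. For $|\eta|>1$, bound the terms with $x\le1/|\eta|$ absolutely and sum the others by parts once. Both parts are $O(|\eta|^{-\beta_j})$. The same argument applies to $\tilde f_j$. It also applies to the derivatives in $u$, since $\Delta^qf_j^{(q)}$ obeys the same bounds as $f_j$ on $x\ge\Delta/4$, and $|\eta\Delta|\le\pi$.

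If $\tau|\eta|>1$, two summations by parts give
$$|Z[\tilde f_j]|\le C\eta^{-2}\int|\tilde f_j''|\le C|\eta|^{-\beta_j}(\tau|\eta|)^{\delta_j-1}.$$
This proves the claim.

Now insert (5.15) into $S$. In the product of the two leading terms, the denominator of $h$ cancels. This leaves
$$\int w(u)\cos(2\pi Mu)\,Z[f_1]\overline{Z[f_2]}\,du,$$
which we integrate by parts $l$ times. Every other term contains $\mu Z[\tilde f_1]$ or $\mu Z[\tilde f_2]$. Hence
$$|S(\eta)|(1+|\eta|)^\beta\le CM^{-2}n^{-\alpha}\Big[M^{-l}+\mu\min\Big(1,\frac1{\tau|\eta|}\Big)\Big].$$
The integral in the lemma is therefore at most $CM^{-4}\big(nM^{-2l}+n^{-2\alpha}\mu^2/\tau\big)$. The bracket is bounded, by $n\le M^l$ and (5.11). ∎

Our last requirement on $n_l$ is
$$C_lM_l^{-4}\le1/l.\tag{5.16}$$
This completes the construction.

#### 5.5.4 The information bound

Let $\Gamma_j$ now denote the covariance matrix of $(Y^{(j)}_{i\Delta})_{0\le i\le n}$, with $n=n_l$. It does not depend on $\rho$. We write $\|\cdot\|_F$ for the Frobenius norm.

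**Lemma 5.7.** *We have $\|\Gamma_1^{-1/2}C^{(l)}\Gamma_2^{-1/2}\|_F^2\le C/l$, with $C$ independent of $l$.*

*Proof.* The function $\hat g_j$ is continuous and positive at zero. By (5.3), strict monotonicity and $g_j(x)\sim x^{\delta_j}$, it satisfies
$$|\hat g_j(\eta)|^2\ge c\,\omega_j(\eta),\qquad\omega_j(\eta):=(1+|\eta|)^{-2\beta_j}.$$
For $v\in\mathbb R^{n+1}$, put $P_v(\eta)=\sum_{i=0}^nv_ie^{\mathrm ii\Delta\eta}$. Plancherel's theorem gives
$$v^\top\Gamma_jv\ge c\int_{-\pi n}^{\pi n}|P_v|^2\omega_j\,d\eta.$$
Up to a constant factor, replacing $\Gamma_j$ by the matrix of this integral can only increase the norm in the lemma.

Let $(P_i)$ and $(Q_k)$ be orthonormal bases of these trigonometric polynomials for the weights $\omega_1$ and $\omega_2$. All integrals below are over $[-\pi n,\pi n]$. By Bessel's inequality, the squared norm in the lemma is at most
$$C\sum_{i,k}\Big|\int P_i\overline{Q_k}\,S\,d\eta\Big|^2\le C\int\sum_i|P_i|^2\,\frac{|S|^2}{\omega_2}\,d\eta.$$
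By Lemma 5.6 and (5.16), it remains to show that $\sum_i|P_i|^2\le C/\omega_1$.

Fix $\eta_0$ and let $D(\eta)=(n+1)^{-1}\sum_{k=0}^ne^{\mathrm ik\Delta(\eta-\eta_0)}$. Let $d$ be the distance from $\eta$ to $\eta_0$ modulo $2\pi n$. Since $1+|\eta|\le(1+|\eta_0|)(1+d)$ and $\beta_1<1$,
$$|D(\eta)|^2\le C(1+d)^{-2}\le C\,\omega_1(\eta)/\omega_1(\eta_0).$$
For any $P$ in the complex span of the $P_i$, the product $PD$ has at most $2n+1$ frequencies. The Cauchy–Schwarz inequality gives
$$|P(\eta_0)|^2\le\frac{2n+1}{2\pi n}\int|PD|^2d\eta\le\frac C{\omega_1(\eta_0)}\int|P|^2\omega_1\,d\eta.$$
Taking $P=\sum_i\overline{P_i(\eta_0)}P_i$ proves the required bound. ∎

*Proof of (iii).* Condition on all signs except $\epsilon_l$. The two values of $\epsilon_l$ give two centred Gaussian laws for the observations at sample size $n_l$. They have the same marginal covariances, and their cross-covariances differ by $2C^{(l)}$.

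Since $|\rho|\le\frac12$, the Cauchy–Schwarz inequality shows that both normalised cross-covariance matrices have operator norm at most $\frac12$. By Lemmas 5.7 and A.2, the total variation distance between the two laws is at most $C/\sqrt l$.

The two values of $\theta$ are $2s_l$ apart. Every estimator therefore satisfies
$$\mathbb P\big(|T_{n_l}-\theta|\ge s_l\big)\ge\tfrac12\big(1-C/\sqrt l\,\big).$$
Together with (5.14), this proves (iii). ∎

### 5.6 Proof of Theorem 3.1

Theorems 3.4 and 3.5 give $\mathcal E\ge\gamma_*$ for every admissible pair.

Next, compare the constant correlations $\pm c/\sqrt n$. The marginal covariance matrices are non-singular, because distinct translates of a non-zero $L^2$ function are linearly independent. The normalised cross-covariance matrices have operator norm at most $c/\sqrt n$, and hence Frobenius norm at most $2c$. For small $c$, Lemma A.2 and the two-point argument give $\mathcal R_n\ge c'/\sqrt n$. So $\mathcal E\le\frac12$.

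For $p\ge p_*$, take the kernels of Theorem 3.6. Theorem 3.5 gives $\mathcal E\ge\gamma(p)$. The maximal risk over $\mathcal C^\alpha$ is at least the risk under the random correlation of Theorem 3.6, so part (iii) gives $\mathcal E\le\gamma(p)$. This produces every value in $[\gamma_*,\frac12)$.

Finally, the proofs of (i) and (ii) with all $e_{j,l}$ omitted apply to the Gamma kernels $G_1,G_2$. These satisfy $(S_p)$ for every $p$, so their exponent is $\frac12$. ∎

## A Background results

### A.1 Regular variation

A measurable function $f$, positive near zero, is regularly varying at zero with index $z$ if $f(tx)/f(t)\to x^z$ as $t\downarrow0$, for every $x>0$. We use the following facts from Bingham et al. (1989, Sections 1.5 and 1.7).

- The convergence is uniform for $x$ in compact subsets of $(0,\infty)$.
- For each $\varepsilon>0$ and all sufficiently small $s,t$, Potter's bound $f(s)/f(t)\le2\max\{(s/t)^{z+\varepsilon},(s/t)^{z-\varepsilon}\}$ holds. Also $t^{z+\varepsilon}\le f(t)\le t^{z-\varepsilon}$.
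- If $f$ is monotone and $\int_0^tf$ is regularly varying with index $z>0$, then $f$ is regularly varying with index $z-1$. This is the monotone density theorem.

### A.2 Two facts about Gaussian vectors

Let $(U_1,U_2)$ be a centred Gaussian vector in $\mathbb R^m\times\mathbb R^m$ with marginal covariances $\Gamma_1,\Gamma_2$. Its cross-covariance can be written as $\Gamma_{12}=\Gamma_1^{1/2}B\Gamma_2^{1/2}$ with $\|B\|_{op}\le1$. We call $B$ the normalised cross-covariance matrix.

**Lemma A.1.** $\operatorname{Var}(U_1^\top U_2)\le2\|\Gamma_1\|_{op}\operatorname{tr}\Gamma_2$.

*Proof.* By Isserlis' formula, the variance is $\operatorname{tr}(\Gamma_1\Gamma_2)+\operatorname{tr}(\Gamma_{12}^2)$. The first term is at most $\|\Gamma_1\|_{op}\operatorname{tr}\Gamma_2$. The second is at most $\|\Gamma_{12}\|_F^2$, which obeys the same bound. ∎

**Lemma A.2.** *Suppose that two such laws have the same non-singular marginal covariances, and that their normalised cross-covariance matrices satisfy $\|B\|_{op},\|B'\|_{op}\le\frac12$. Then their total variation distance is at most $C\|B-B'\|_F$, for an absolute constant $C$.*

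*Proof.* After normalising the marginals, the two covariance matrices $A,A'$ have their spectra in $[\frac12,\frac32]$. The Kullback–Leibler divergence equals $\frac12\sum_i\big(x_i-\log(1+x_i)\big)$, where the $x_i\ge-\frac23$ are the eigenvalues of $A'^{-1/2}(A-A')A'^{-1/2}$. It is therefore at most $C\sum_ix_i^2\le C\|B-B'\|_F^2$. Pinsker's inequality completes the proof. ∎

## References

Barndorff-Nielsen, O. E., Corcuera, J. M. and Podolskij, M. (2011). Multipower variation for Brownian semistationary processes. *Bernoulli* 17.

Barndorff-Nielsen, O. E., Hansen, P. R., Lunde, A. and Shephard, N. (2008). Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. *Econometrica* 76.

Barndorff-Nielsen, O. E. and Schmiegel, J. (2009). Brownian semistationary processes and volatility/intermittency. In *Advanced Financial Modelling*. De Gruyter.

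Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1989). *Regular Variation*. Cambridge University Press.

Chen, Z., Cheng, M., Wang, C. D. and Xiong, Z. (2026). High-frequency inference for the leverage effect under rough volatility with microstructure noise. arXiv:2611.00965.

Chong, C., Hoffmann, M., Liu, Y., Rosenbaum, M. and Szymanski, G. (2022). Statistical inference for rough volatility: Minimax theory. arXiv:2210.01214.

[GV] Granelli, A. and Veraart, A. E. D. (2017). A weak law of large numbers for estimating the correlation in bivariate Brownian semistationary processes. arXiv:1707.08505.

Granelli, A. and Veraart, A. E. D. (2019). A central limit theorem for the realised covariation of a bivariate Brownian semistationary process. *Bernoulli* 25.

Munk, A. and Schmidt-Hieber, J. (2010). Lower bounds for volatility estimation in microstructure noise models. arXiv:1002.3045.

Navot, I. (1961). An extension of the Euler–Maclaurin summation formula to functions with a branch singularity. *Journal of Mathematics and Physics* 40.

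Passeggeri, R. and Veraart, A. E. D. (2019). Limit theorems for multivariate Brownian semistationary processes and feasible results. *Advances in Applied Probability* 51.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhang, L., Mykland, P. A. and Aït-Sahalia, Y. (2005). A tale of two time scales: Determining integrated volatility with noisy high-frequency data. *Journal of the American Statistical Association* 100.
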